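# Hedge Algorithm and Forgetting Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which ways of discounting past losses are compatible with learning. Suppose that at round $k$ a learner knows only the time and a weighted sum of the past loss vectors. Round $i$ has weight $\kappa(\ln(k/i))$, where $\kappa$ is bounded, nonnegative and right-continuous, with $\kappa(0)=1$. We prove that sublinear worst-case regret is possible if and only if $\kappa$ is a $p$-function in the sense of Kingman. In that case, a Hedge Algorithm has regret $\mathcal O(\sqrt{T\ln n})$. Otherwise, every decision rule has linear regret. For $p$-functions, we determine the optimal regret up to a constant factor on any time scale that keeps the weight of the latest loss bounded away from zero. We also characterize the curves for which our Hedge Algorithm does as well as with polynomially increasing weights on every loss sequence, up to $o(T)$.

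**Keywords:** Hedge Algorithm, Subgradient Methods, Discounting, Regenerative Phenomena, Lower Bounds

## 1 Introduction

The Hedge Algorithm of Freund and Schapire [6] divides a budget among $n$ experts according to their accumulated losses. Its regret after $T$ rounds is of order $\sqrt{T\ln n}$. Baes and Bürgisser [2] have studied it as an instance of Nesterov's Primal-Dual Subgradient Algorithm [13]. They argue that recent observations deserve larger weights than old ones, and they note that Nesterov's scheme can accommodate weights that grow quadratically.

There are many other ways of favoring the recent past. We might keep only the second half of the history, use a tapered window, or let the weights decay as a power of the age, as human memory appears to do [16]. In this paper, we determine which of these choices still allow us to compete with the best expert.

The answer does not depend on whether the weights are smooth or monotone. With $u:=i/k$, giving round $i$ the weight $(u+u^2)/2$ at round $k$ is compatible with a regret of order $\sqrt T$. The weight $2u-u^2$ forces linear regret, whatever we do with the weighted sums. The dividing line is a system of inequalities that Kingman [12] used to describe *regenerative phenomena*, such as the returns of a Markov chain to its initial state.

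To our knowledge, two special cases were understood before. The first is that of weights of the form $\lambda_i/\lambda_k$, which include geometric discounting. They are covered by Nesterov [13], Freund and Hsu [5], and Chernov and Zhdanov [4]. The second is the flat sliding window. Zapechelnyuk [19] showed that it defeats better-reply dynamics, and Schneider and Vodrahalli [14] proved that it defeats the Hedge Algorithm and, more generally, methods that ignore the order of the losses in the window. A different line of work discounts the *benchmark* and leaves the algorithm unrestricted; see Section 2.11 in [3] and the recent paper [17]. Our lower bounds concern methods that keep one weighted sum per expert. They do not apply to methods with a richer state, such as those constructed in [14, 17].

We describe the model and Kingman's inequalities in Section 2. In Section 3, we extend Nesterov's Algorithm, together with his recursive choice of projection parameters, to all weights that satisfy these inequalities. The matrices that appear there are known in control theory as multipliers for monotone nonlinearities [15, 18], and the convexity step of our proof is of the same nature as the arguments used in that field.

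In Section 4, we prove the converse: a single violated inequality yields linear regret for every decision rule. We treat weights that depend on $i/k$. For nonincreasing integrable curves and long memories, we also treat weights that depend on $k-i$.

In Section 5, we show that the extended Nesterov sequence gives the optimal regret up to a constant factor, provided that the weight of the latest loss stays bounded away from zero. For the weights $(1+k-i)^{-\gamma}$ with $0\le\gamma<1$, the optimal regret is of order $\min\{T,\,T^{(1+\gamma)/2}\sqrt{\ln n}\}$. The lower bound adapts Horstein's feedback code [10].

In Section 6, we compare forgetting curves on every individual loss sequence. In particular, the weights $i^p$ are totally ordered: a larger exponent never costs more than $\mathcal O(\sqrt T)$, and it sometimes gains a multiple of $T$. An elementary lemma is proved in the Appendix.

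## 2 Forgetting curves

### 2.1 Learning from weighted losses

We have $n\ge2$ experts. At each round $k=1,\dots,T$, we choose a point $x_k$ in the standard simplex $\Delta_n$. A loss vector $\ell_k\in[0,1]^n$ is then revealed. Our *regret* is
$$\sum_{k=1}^T\langle\ell_k,x_k\rangle-\min_{1\le j\le n}\sum_{k=1}^T\ell_{k,j}.$$

A *memory matrix* is a lower triangular $T\times T$ matrix $K$ with nonnegative entries and unit diagonal. We write
$$M_k:=\sum_{i<k}K_{k,i}\,\ell_i,\qquad W_k:=\sum_{i\le k}K_{k,i}.$$
A *$K$-rule* plays $x_k=\pi_k(M_k)$, where the maps $\pi_k:\mathbb R^n\to\Delta_n$ are Borel measurable and otherwise arbitrary. They may depend on $K$ and on $T$. We denote by $\mathcal R_n(K)$ the infimum, over all $K$-rules, of the worst-case regret.

A *forgetting curve* is a bounded right-continuous function $\kappa:[0,\infty)\to[0,\infty)$ with $\kappa(0)=1$. A *clock* is a sequence $\tau_1<\tau_2<\cdots$. Together, they define the memory matrix
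$$K_{k,i}:=\kappa(\tau_k-\tau_i),\qquad i\le k.$$
Two clocks are of particular interest.

- The *logarithmic clock* is $\tau_k:=\ln k$. The curve $e^{-pv}$ then gives the weights $(i/k)^p$. The quadratic weights of [2] correspond to $p=2$.
- The *uniform clock* with memory length $w\ge1$ is $\tau_k:=k/w$. The curve $e^{-v}$ then gives geometric discounting, and the indicator function of $[0,1)$ gives a sliding window.

### 2.2 Regenerative curves

Given a *grid* $0=v_0<v_1<\dots<v_m$, we define the numbers $f_1,\dots,f_m$ recursively by
$$\kappa(v_i)=\sum_{j=1}^{i}f_j\,\kappa(v_i-v_j),\qquad1\le i\le m.\tag{1}$$
We say that $\kappa$ is *regenerative* if, for every grid,
$$f_1,\dots,f_m\ge0\qquad\text{and}\qquad f_1+\dots+f_m\le1.\tag{2}$$
These are Kingman's inequalities, and regenerative curves are his *standard $p$-functions* [12]. We use only the definition (2).

For example, let $\kappa(v)$ be the probability that a finite continuous-time Markov chain is in its initial state at time $v$. Then $f_i$ is the probability that $v_i$ is the first of the times $v_1,\dots,v_m$ at which the chain is found there. Hence (2) holds. Such a curve need not be monotone.

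We call a memory matrix a *Green matrix* if $K^{-1}=I-P$, where $P$ is nonnegative and all its row sums and column sums are at most $1$. Note that $P$ is strictly lower triangular. The next lemma collects elementary facts from Kingman's theory. We prove it in the Appendix for completeness.

**Lemma 2.1** *Let $\kappa$ be a forgetting curve.*

*(a) If $\kappa$ is regenerative, its memory matrix is a Green matrix for every clock.*

*(b) If $f_1,\dots,f_m\ge0$ for every equally spaced grid, then $\kappa$ is regenerative.*

*(c) If $\kappa$ is regenerative and $\kappa(v)\le e^{-pv}$ for all $v$, then $v\mapsto e^{pv}\kappa(v)$ is regenerative.*

Kaluza [11] proved that the power series $1-1/\sum_{m\ge0}u_mz^m$ has nonnegative coefficients whenever $u$ is a positive log-convex sequence with $u_0=1$. By (b), every positive log-convex forgetting curve is therefore regenerative. This covers mixtures of decreasing exponentials, the curves $(1+v)^{-\gamma}$ for $\gamma\ge0$, and the curves $\exp(-v^\gamma)$ for $0<\gamma\le1$.

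On the other hand, the grids with $m=1$ and $m=2$ show that a regenerative curve satisfies
$$\kappa\le1,\qquad\kappa(v+v')\ge\kappa(v)\kappa(v').\tag{3}$$
In particular, $\kappa(v)\ge\kappa(v/N)^N>0$ for large $N$. No curve with bounded support is regenerative, however it is tapered. The curves $\exp(-v^\gamma)$ with $\gamma>1$ and $2e^{-v}-e^{-2v}$ also violate (3).

## 3 Subgradient methods that forget

### 3.1 An extension of Nesterov's Algorithm

Let $Q$ be a compact convex set in a finite-dimensional normed space. Let $d:Q\to\mathbb R$ be continuous and $\sigma$-strongly convex, with minimum $0$ and maximum $D>0$. For $\beta\ge0$, we set
$$\Phi(s,\beta):=\max_{x\in Q}\{\langle s,x\rangle-\beta d(x)\},$$
and for $\beta>0$ we denote the maximizer by $V_{Q,\beta}(s)$. The function $\Phi$ is subadditive and positively homogeneous in the pair $(s,\beta)$, and $\Phi(0,\beta)=0$.

**Algorithm 3.1** *Choose a memory matrix $K$ and positive numbers $\alpha_1,\dots,\alpha_T$.*
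**for** *$1\le k\le T$,*
  *Set $s_k:=-\sum_{i<k}K_{k,i}\,g_i$ and $\beta_k:=\sum_{i\le k}K_{k,i}\,\alpha_i$.*
  *Play $x_k:=V_{Q,\beta_k}(s_k)$.*
  *Receive a subgradient or a loss vector $g_k$.*
**end** ■

When $K_{k,i}=\lambda_i/\lambda_k$, multiplying $s_k$ and $\beta_k$ by $\lambda_k$ gives Nesterov's Algorithm. Let us define
$$e_k:=\Phi(s_k-g_k,\beta_k)-\Phi(s_k,\beta_k)+\langle g_k,x_k\rangle.$$
Taking $x=x_k$ in the first maximum shows that $e_k\ge0$. By strong convexity,
$$\langle s_k,x\rangle-\beta_kd(x)\le\Phi(s_k,\beta_k)-\frac{\sigma\beta_k}{2}\|x-x_k\|^2\qquad\forall\ x\in Q,$$
so that $e_k\le\|g_k\|_*^2/(2\sigma\beta_k)$.

For a Green matrix $K=(I-P)^{-1}$, we call a nonnegative vector $\lambda\in\mathbb R^T$ *admissible* if
$$\sum_k\lambda_kP_{k,i}\le\lambda_i\qquad\text{for all }i.$$
The all-one vector is admissible, and so is every row of $K$.

**Theorem 3.1** *Let $K$ be a Green matrix and let $\lambda$ be admissible. For every $x\in Q$, Algorithm 3.1 satisfies*
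$$\sum_{k=1}^T\lambda_k\langle g_k,x_k-x\rangle\le\sum_{k=1}^T\lambda_k\,(D\alpha_k+e_k).$$

**Proof**
Let $s_k^+:=s_k-g_k=-\sum_{i\le k}K_{k,i}g_i$. Since $(I-P)K=I$, we have
$$s_k=\sum_iP_{k,i}\,s_i^+,\qquad\beta_k=\sum_iP_{k,i}\,\beta_i+\alpha_k.\tag{4}$$
The properties of $\Phi$ imply that $\Phi(s_k,\beta_k)\le\sum_iP_{k,i}\Phi(s_i^+,\beta_i)$. Consider the nonnegative numbers
$$\Psi_k:=\Phi(s_k^+,\beta_k)-\langle s_k^+,x\rangle+\beta_kd(x).$$
By the definition of $e_k$ and by (4),
$$\begin{aligned}\Psi_k&=\Phi(s_k,\beta_k)-\langle s_k,x\rangle+\beta_kd(x)+e_k-\langle g_k,x_k-x\rangle\\&\le\sum_iP_{k,i}\Psi_i+D\alpha_k+e_k-\langle g_k,x_k-x\rangle.\end{aligned}$$
We multiply by $\lambda_k$ and sum over $k$. Admissibility gives $\sum_{k,i}\lambda_kP_{k,i}\Psi_i\le\sum_i\lambda_i\Psi_i$, and the result follows. ■

### 3.2 The projection parameters

For any memory matrix, we define $\hat\beta_1,\hat\beta_2,\dots$ as the successive positive solutions of
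$$\hat\beta_k=\sum_{i\le k}\frac{K_{k,i}}{\hat\beta_i}.\tag{5}$$
Each step is a quadratic equation, which involves neither $T$ nor $P$. For unit weights, (5) is an implicit form of the recursion used in [2, 13].

Suppose that $\|g_k\|_*\le\Gamma$. The choice $\alpha_k:=\nu/\hat\beta_k$ with $\nu:=\Gamma/\sqrt{2\sigma D}$ gives $\beta_k=\nu\hat\beta_k$ and
$$D\alpha_k+e_k\le\frac{\Gamma\sqrt{2D/\sigma}}{\hat\beta_k}.$$

**Lemma 3.1** *For a Green matrix,*
$$\frac{W_k}{\sqrt{2\max_{i\le k}W_i}}\le\hat\beta_k\le\sqrt{2W_k}.$$

**Proof**
Equation (5) is equivalent to
$$\hat\beta_k-\frac1{\hat\beta_k}=\sum_iP_{k,i}\,\hat\beta_i.\tag{6}$$
We square this identity and apply the Cauchy–Schwarz inequality. As the row sums of $P$ are at most $1$, we get $\hat\beta_k^2-\sum_iP_{k,i}\hat\beta_i^2\le2$. Multiplying by the nonnegative matrix $K$ yields the upper bound. Inserting the upper bound into (5) yields the lower bound. ■

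### 3.3 The corresponding Hedge Algorithm

From now on, we take $Q:=\Delta_n$, $g_k:=\ell_k$, and $d(x):=\ln n+\sum_jx_j\ln x_j$, so that $D=\ln n$. Algorithm 3.1 becomes the $K$-rule
$$x_{k,j}=\frac{\exp(-M_{k,j}/\beta_k)}{\sum_{j'}\exp(-M_{k,j'}/\beta_k)}.$$
Hoeffding's lemma [9] states that $\ln\mathbb E[e^{tX}]\le t\,\mathbb E[X]+t^2c^2/8$ when $X$ takes its values in an interval of length $c$. It implies that
$$e_k=\beta_k\ln\sum_jx_{k,j}e^{-\ell_{k,j}/\beta_k}+\langle\ell_k,x_k\rangle\le\min\Big\{1,\frac1{8\beta_k}\Big\}.\tag{7}$$

We denote by $\mathcal H(K)$ the method obtained with $\alpha_k:=1/(\hat\beta_k\sqrt{8\ln n})$.

**Corollary 3.1** *If $K$ is a Green matrix and $\lambda$ is admissible, then $\mathcal H(K)$ satisfies*
$$\sum_{k=1}^T\lambda_k\langle\ell_k,x_k\rangle-\min_j\sum_{k=1}^T\lambda_k\ell_{k,j}\le\sqrt{\frac{\ln n}2}\;\sum_{k=1}^T\frac{\lambda_k}{\hat\beta_k}.$$
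■

Taking for $\lambda$ the $t$-th row of $K$, we see that the discounted regret is at most $\sqrt{W_t\ln n}$ at every time $t$. This extends the guarantee of [4] from weights of the form $\lambda_i/\lambda_k$ to all regenerative curves, hyperbolic discounting included.

## 4 Kingman's inequalities are necessary

**Theorem 4.1** *Let $\kappa$ be a forgetting curve, and let $K$ be its memory matrix for the logarithmic clock. There are constants $c,C>0$, depending only on $\kappa$, with the following properties.*

*(a) If $\kappa$ is regenerative, the regret of $\mathcal H(K)$ is at most $C\sqrt{T\ln n}$ for all $T$ and $n$.*

*(b) If $\kappa$ is not regenerative, then $\mathcal R_2(K)\ge cT$ for all sufficiently large $T$.*

**Theorem 4.2** *Let $\kappa$ be a nonincreasing integrable forgetting curve, and let $K$ be its memory matrix for the uniform clock with memory length $w$. There are constants $c,C,L>0$, depending only on $\kappa$, with the following properties.*

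*(a) If $\kappa$ is regenerative, the regret of $\mathcal H(K)$ is at most $CT\sqrt{\ln(n)/w}$ for all $T\ge w$ and all $n$.*

*(b) If $\kappa$ is not regenerative, then $\mathcal R_2(K)\ge cT$ for all sufficiently large $w$ and all $T\ge Lw$.*

The lower bounds rest on two lemmas. The first shows that a rule with small regret must essentially follow the expert with the smaller weighted loss. The second computes what this behavior earns on a few short bursts of losses.

### 4.1 Reduction to greedy play

A vector $h\in[-1,1]^T$ will describe the advantage of the second expert over the first one. We set $H_k:=\sum_{i<k}K_{k,i}h_i$. For $r>0$, we say that $y\in[0,1]^T$ is *$r$-greedy* if $y_k=1$ whenever $H_k>r$, and $y_k=0$ whenever $H_k<-r$.

**Lemma 4.1** *Let $K$ be a memory matrix, and let $W\ge\max\{r,W_1,\dots,W_T\}$. If $\sum_kh_ky_k\le-A$ for every $r$-greedy vector $y$, then*
$$\mathcal R_2(K)\ge\frac{A\,r^2}{18\,W^2}.$$

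**Proof**
Consider a $K$-rule with worst-case regret $R$. Let $N:=\{k:|H_k|>r\}$. For $k\in N$, we have $W_k>1$, and the number $\bar h_k:=H_k/(W_k-1)$ satisfies $r/W\le|\bar h_k|\le1$.

Let $b$ be uniformly distributed on $[1/3,2/3]$. For $|u|\le1/3$, let $\varepsilon_k(u)$ be the expected weight that $\pi_k\big((W_k-1)(b,b-u)\big)$ puts on the worse expert. This is the first expert if $u>0$ and the second one otherwise. On the constant losses $(b,b-u)$, every round contributes a nonnegative amount to the regret. Therefore
$$\sum_{k\in N}|u|\,\varepsilon_k(u)\le R.\tag{8}$$

Now consider the losses $\ell_k:=(b,b-\theta h_k)$, where $0<\theta\le1/3$. Let $z_k$ be the expected weight of the second expert at round $k$. Comparing the rule with the first expert gives $R\ge-\theta\sum_kh_kz_k$.

For $k\in N$, we have $M_k=(W_k-1)(b,b-\theta\bar h_k)$. Thus $z$ becomes $r$-greedy after we move each coordinate $k\in N$ by $\varepsilon_k(\theta\bar h_k)$. It follows that
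$$R\ge\theta A-\sum_{k\in N}\theta\,\varepsilon_k(\theta\bar h_k).$$
We integrate over $\theta\in(0,1/3]$, substitute $u=\theta\bar h_k$ in the $k$-th term, and use (8):
$$\frac R3\ge\frac A{18}-\frac{W^2}{r^2}\sum_{k\in N}\int_{-1/3}^{1/3}|u|\,\varepsilon_k(u)\,du\ge\frac A{18}-\frac{2W^2}{3r^2}R.$$
Since $W\ge r$, the claim follows. ■

### 4.2 Bursts of losses

Fix a grid $0=v_0<\dots<v_m$ and a vector $a=(a_0,\dots,a_m)$. With $t_+:=\max\{t,0\}$, we define
$$c_i:=\sum_{j<i}\kappa(v_i-v_j)\,a_j,\qquad G_\kappa(a):=\sum_{i=0}^m\big[(c_i+a_i)_+-(c_i)_+\big].$$

Suppose that $a\in[-1,1]^{m+1}$. An *episode* with origin $o$, width $\rho$ and length $B$ consists of blocks $I_0,\dots,I_m$ of $B$ consecutive rounds each, such that
$$o+v_i+2i\rho\le\tau_k\le o+v_i+(2i+1)\rho\qquad\text{for }k\in I_i.$$
We set $h_k:=a_i$ on $I_i$, and $h_k:=0$ between the blocks. On the clock, the episode occupies at most the interval $[o,o+\Lambda]$, where $\Lambda:=v_m+(2m+1)\rho$.

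**Lemma 4.2** *For every $\zeta>0$, there exists $\rho_0>0$, depending only on $\kappa$, $\zeta$ and the grid, with the following property. Consider an episode with $\rho\le\rho_0$ and $\zeta B\ge1$. Assume that the rounds before the episode contribute at most $\zeta B/2$ in absolute value to each $H_k$ with $k\in I_0\cup\dots\cup I_m$. Then every $\zeta B$-greedy vector $y$ satisfies*
$$\Big|\sum_{i=0}^m\sum_{k\in I_i}h_ky_k-B\,G_\kappa(a)\Big|\le5(m+1)\zeta B.$$

**Proof**
If $k\in I_i$, $l\in I_j$ and $l<k$, then $\tau_k-\tau_l$ exceeds $v_i-v_j$ by an amount between $0$ and $(2m+1)\rho$. By right-continuity, we can choose $\rho_0$ so that
$$|K_{k,l}-\kappa(v_i-v_j)|\le\frac{\zeta}{2(m+1)}$$
for all such pairs.

Fix $i$ and let $z_t:=Bc_i+ta_i$. If round $k\in I_i$ has $t$ predecessors in its block, then $|H_k-z_t|\le\zeta B$.

When $|z_t|>2\zeta B$, the numbers $H_k$, $z_t$ and $z_{t+1}$ have the same sign, and $|H_k|>\zeta B$. In this case,
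$$h_ky_k=(z_{t+1})_+-(z_t)_+.$$
For the other values of $t$, both sides of this equation lie between $0$ and $a_i$. If $a_i\ne0$, there are at most $4\zeta B/|a_i|+1$ such values. Summing over $0\le t<B$, we find that $\sum_{k\in I_i}h_ky_k$ differs from $(z_B)_+-(z_0)_+$ by at most $4\zeta B+1\le5\zeta B$. It remains to sum over $i$. ■

### 4.3 Proofs of the two theorems

**Proof of the upper bounds**
Let $\kappa$ be regenerative, and choose $v>0$ such that $\kappa\ge1/2$ on $[0,v]$. For the logarithmic clock, we have $(1-e^{-v})k/2\le W_k\le k$. By Lemmas 2.1 and 3.1,
$$\frac{1-e^{-v}}{2\sqrt2}\sqrt k\le\hat\beta_k\le\sqrt{2k}.\tag{9}$$
For the uniform clock, $W_k$ is nondecreasing and at least $\min\{k,vw\}/2$. Hence $\hat\beta_k\ge\sqrt{\min\{k,vw\}}/2$. In both cases, Corollary 3.1 with the all-one vector gives assertion (a). ■

**Proof of the lower bounds**
Take a grid on which (2) fails, and let $a:=(1,-f_1,\dots,-f_m)$. By (1), we have $c_0=0$ and $c_i=f_i$ for $i\ge1$. In words, each burst after the first one cancels exactly what is remembered of the past. Consequently,
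$$G_\kappa(a)=1-\sum_{i=1}^m(f_i)_+,\qquad G_\kappa(-a)=-\sum_{i=1}^m(-f_i)_+.$$
Since (2) fails, one of these numbers is negative. After a possible change of sign and a positive rescaling, we obtain $a\in[-1,1]^{m+1}$ with $G_\kappa(a)=-2\delta<0$.

Let $\zeta:=\delta/(5m+5)$, and let $\rho:=\rho_0$ be given by Lemma 4.2. Every episode that satisfies the assumptions of this lemma contributes at most $-\delta B$ to $\sum_kh_ky_k$, for every $\zeta B$-greedy $y$. We set $h_k:=0$ outside the episodes.

For the logarithmic clock, we use one episode, with $o:=\ln T-\Lambda$ and $B:=\lfloor\rho e^{-\Lambda}T\rfloor$. Each prescribed clock interval contains at least $B$ rounds. For large $T$, Lemma 4.1 applies with $A=\delta B$, $r=\zeta B$ and $W=\max\{r,\,T\sup\kappa\}$. All three numbers are of order $T$, which proves Theorem 4.1(b).

For the uniform clock, let $B:=\lfloor\rho w\rfloor$, and let $w$ be so large that $B\ge\rho w/2$ and $\zeta B\ge1$. Choose $L>\Lambda+1$ such that
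$$\int_{L-\Lambda-1}^\infty\kappa(v)\,dv\le\frac{\zeta\rho}4.$$
We place episodes at the origins $tL-\Lambda$, for $1\le t\le\lfloor T/(Lw)\rfloor$. Since $\kappa$ is nonincreasing, the earlier episodes contribute at most $w\zeta\rho/4\le\zeta B/2$ to any $H_k$ in a later one.

For $T\ge Lw$, Lemma 4.1 therefore applies with
$$A=\frac{\delta\rho T}{4L},\qquad r=\zeta B,\qquad W=\max\Big\{r,\ 1+w\int_0^\infty\kappa(v)\,dv\Big\}.$$
The ratio $r/W$ is bounded away from zero, which proves Theorem 4.2(b). ■

## 5 The optimal regret for a regenerative curve

We now show that the sequence (5) measures the best regret that any rule can extract from the weighted sums.

**Theorem 5.1** *Let $K$ be a Green matrix, and let $r_k:=\min\{1,\sqrt{\ln n}/\hat\beta_k\}$. Let $\eta\in(0,1]$ satisfy $K_{k,k-1}\ge\eta$ for $2\le k\le T$. Then*
$$\frac{\eta}{5120}\sum_{k=1}^Tr_k\ \le\ \mathcal R_n(K)\ \le\ 3\sum_{k=1}^Tr_k.$$
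*The upper bound is achieved by Algorithm 3.1 with $\alpha_k:=r_k/\ln n$.*

**Proof of the upper bound**
Recall that $D=\ln n$. Let $S:=\{k:\hat\beta_k\le\sqrt D\}$ and $z_k:=\sum_{i\in S}K_{k,i}/\hat\beta_i$. For $k\in S$, we have $z_k\le\hat\beta_k\le\sqrt D$. For $k\notin S$, we have $z_k=\sum_iP_{k,i}z_i$. By induction, $z_k\le\sqrt D$ for all $k$.

Since $\alpha_i=1/(\sqrt D\,\hat\beta_i)$ outside $S$, we obtain
$$\beta_k\ge\frac{\hat\beta_k-z_k}{\sqrt D}\ge\frac{\hat\beta_k}{\sqrt D}-1.$$
If $\hat\beta_k\ge2\sqrt D$, then $\beta_k\ge1/(2r_k)$, and (7) gives $e_k\le r_k/4$. Otherwise, $e_k\le1\le2r_k$. In both cases $D\alpha_k+e_k\le3r_k$, and Theorem 3.1 applies. ■

For the lower bound, we give each expert a hidden quality. The losses will favor experts of high quality, while the weighted sum carries no information on the expected next loss. As in Horstein's code [10], each round signals whether the hidden number lies above or below a conditional median. Here, we condition only on what the learner remembers.

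**Proof of the lower bound**

1. *The losses.* Let $\theta$ be exponentially distributed with mean $1$. Let $\xi_1,\dots,\xi_T$ be uniform on $[-1,1]$, all these variables being independent. We define recursively
$$H_k:=\sum_{i<k}K_{k,i}h_i,\qquad h_k:=\frac{\operatorname{sign}(\theta-\mu_k(H_k))+\xi_k}2,$$
where $\mu_k(H_k)$ is a conditional median of $\theta$ given $H_k$.

   For $k\ge2$, the variable $H_k$ is the sum of $K_{k,k-1}\xi_{k-1}/2$ and a function of $\theta,\xi_1,\dots,\xi_{k-2}$. Given $\theta$, it therefore has a density bounded by $1/\eta$. In particular, $(\theta,H_k)$ has a joint density, and the conditional law of $\theta$ has no atom. The latter is also true for $k=1$, since $H_1=0$. Hence
$$\mathbb E[h_k\mid H_k]=0.\tag{10}$$

   We give each expert $j$ an independent copy $(\theta_j,h_{1,j},\dots,h_{T,j})$ of this process, and we set $\ell_{k,j}:=(1-h_{k,j})/2$. By (10) and independence, every $K$-rule has an expected loss of $1/2$ in each round. With $Z_j:=\sum_kh_{k,j}$, we get
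$$\mathcal R_n(K)\ge\tfrac12\,\mathbb E\big[\max_jZ_j\big].\tag{11}$$

2. *The weighted sums are small.* For a bounded random variable $X$ and $\beta>0$, let $\phi(X,\beta):=\beta\ln\mathbb E[e^{X/\beta}]$. This function is positively homogeneous in $(X,\beta)$, and it is subadditive by Hölder's inequality.

   Fix $\nu>0$. We have $H_k=\sum_iP_{k,i}(H_i+h_i)$. Together with (6), this gives
$$\phi(H_k,\nu\hat\beta_k)\le\sum_iP_{k,i}\,\phi(H_i+h_i,\nu\hat\beta_i).$$
By (10) and Hoeffding's lemma,
$$\phi(H_k+h_k,\nu\hat\beta_k)\le\phi(H_k,\nu\hat\beta_k)+\frac1{2\nu\hat\beta_k}.$$
By induction and (6), both left-hand sides are at most $\hat\beta_k/(2\nu)$. The same argument applies to $-h$.

   Thus $\mathbb E[e^{tH_k/\hat\beta_k}]\le e^{t^2/2}$ for every real $t$, and Markov's inequality yields
$$\Pr\big[|H_k|>4\hat\beta_k\sqrt D\big]\le2n^{-8}.\tag{12}$$

3. *Each round favors high quality.* Let $\omega(t):=e^{\min\{t,D\}}/(1+D)$. This function is nondecreasing and bounded by $n$, and $\mathbb E[\omega(\theta)]=1$. Write $\bar\mu:=\min\{\mu_k(H_k),D\}$. By (10) and the monotonicity of $\omega$,
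$$\mathbb E[\omega(\theta)h_k]=\mathbb E\big[(\omega(\theta)-\omega(\bar\mu))h_k\big]=\tfrac12\,\mathbb E\,|\omega(\theta)-\omega(\bar\mu)|.$$

   Let $\Pr'$ be the probability with density $e^\theta\mathbf 1_{\{\theta\le D\}}/D$ with respect to $\Pr$, and let $\mathbb E'$ be its expectation. Under $\Pr'$, the variable $\theta$ is uniform on $[0,D]$. Using $|1-e^t|\ge\min\{1,|t|\}/2$ and $D/(1+D)\ge2/5$, we obtain
$$\mathbb E[\omega(\theta)h_k]\ge\frac{D}{2(1+D)}\,\mathbb E'|1-e^{\bar\mu-\theta}|\ge\frac1{10}\,\mathbb E'\min\{1,|\theta-\bar\mu|\}.$$

   Let $\epsilon:=\eta\sqrt D/(64\hat\beta_k)$. We claim that $\Pr'[|\theta-\bar\mu|\le\epsilon]\le1/2$. For $k=1$, the number $\bar\mu$ is constant and $\hat\beta_1=1$, so this probability is at most $2\epsilon/D\le1/2$.

   For $k\ge2$, the joint density of $(\theta,H_k)$ under $\Pr'$ is at most $1/(\eta D)$. The conditions $|H_k|\le4\hat\beta_k\sqrt D$ and $|\theta-\bar\mu|\le\epsilon$ describe a set of area at most $16\hat\beta_k\sqrt D\,\epsilon=\eta D/4$. This set has probability at most $1/4$. By (12), the first condition fails with $\Pr'$-probability at most $2n^{-7}/D\le1/4$. This proves the claim, and therefore
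$$\mathbb E[\omega(\theta)h_k]\ge\frac{\min\{1,\epsilon\}}{20}\ge\frac{\eta\,r_k}{1280}.\tag{13}$$

4. *Selecting an expert.* Given the losses and the qualities, we mark each expert $j$ independently with probability $\omega(\theta_j)/n$. Let $J$ be the first marked expert among $1,\dots,n-1$, and let $J:=n$ if there is none. Each expert is marked with overall probability $1/n$, and $\mathbb E[Z_n]=0$. Hence
$$\mathbb E[Z_J]=\Big(1-\big(1-\tfrac1n\big)^{n-1}\Big)\,\mathbb E[\omega(\theta_1)Z_1]\ge\frac12\sum_{k=1}^T\frac{\eta\,r_k}{1280},$$
where we have used (13). Since $\max_jZ_j\ge Z_J$, the lower bound follows from (11). ■

For a uniform clock, $W_k$ is nondecreasing. Lemma 3.1 then gives $\sqrt{W_k/2}\le\hat\beta_k\le\sqrt{2W_k}$. For the curve $(1+v)^{-\gamma}$ with $w=1$, we have $W_k=\sum_{i=1}^ki^{-\gamma}$ and we can take $\eta=2^{-\gamma}$. Summing the numbers $r_k$ yields the following rates.

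**Corollary 5.1** *Let $K_{k,i}:=(1+k-i)^{-\gamma}$ for $i\le k$, and let $T\ge2$. Up to factors that depend only on $\gamma$, the optimal regret $\mathcal R_n(K)$ equals*
$$\begin{cases}\min\{T,\ T^{(1+\gamma)/2}\sqrt{\ln n}\}&\text{for }0\le\gamma<1,\\ \min\{T,\ T\sqrt{\ln(n)/\ln(T)}\}&\text{for }\gamma=1,\\ T&\text{for }\gamma>1.\end{cases}$$
■

For $0<\gamma<1/2$, the usual effective sample size $W_k^2/\sum_iK_{k,i}^2$ is of order $k$, as it is without forgetting. The optimal regret is nevertheless polynomially larger than $\sqrt T$.

## 6 Comparing curves on every loss sequence

In this section, we use the logarithmic clock. We write $\mathcal H_\kappa$ for the method $\mathcal H(K)$ associated with a curve $\kappa$, and $\mathcal H_p$ when $\kappa(v)=e^{-pv}$ with $p\ge0$. We denote the total loss of a method by $\mathcal L_T(\cdot)$.

We say that $\mathcal H_\kappa$ *dominates* $\mathcal H_{\tilde\kappa}$ if, for every $n$,
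$$\sup_{\ell_1,\dots,\ell_T}\big(\mathcal L_T(\mathcal H_\kappa)-\mathcal L_T(\mathcal H_{\tilde\kappa})\big)\le o(T).$$
A related notion of dominance is studied in [1] for continuous-time anticipatory dynamics.

**Theorem 6.1** *Let $\kappa$ and $\tilde\kappa$ be forgetting curves, and let $p\ge0$.*

*(a) The method $\mathcal H_\kappa$ dominates $\mathcal H_p$ if and only if $\kappa$ is regenerative and $\kappa(v)\le e^{-pv}$ for all $v$.*

*(b) Suppose that $\kappa$ is regenerative and continuously differentiable, and that $-e^{pv}\kappa'(v)$ is nonnegative and nondecreasing. Then $\mathcal H_p$ dominates $\mathcal H_\kappa$.*

*(c) Suppose that $\kappa$ and $\tilde\kappa$ are regenerative and that $\kappa(v)<\tilde\kappa(v)$ for some $v$. Then there is $c>0$ such that, for all large $T$, some loss sequence with two experts gives $\mathcal L_T(\mathcal H_\kappa)\le\mathcal L_T(\mathcal H_{\tilde\kappa})-cT$.*

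*Whenever (a) or (b) gives domination, the term $o(T)$ can be replaced by $C\sqrt{T\ln n}$, where $C$ depends only on $\kappa$ and $p$.*

The ordinary Hedge Algorithm cannot do much better than the best expert [7, 8]. The proof of the next lemma extends this observation to weights that fade.

**Lemma 6.1** *Let $K$ be a Green matrix and $K'$ a memory matrix, with sequences $\hat\beta$ and $\hat\beta'$. With $K'_{T+1,i}:=0$, define*
$$\lambda^k_i:=K'_{k,i}-K'_{k+1,i}\ \text{ for }i\le k,\qquad\lambda^k_i:=0\ \text{ for }i>k.$$
*If $\lambda^1,\dots,\lambda^T$ are admissible for $K$, then, on every loss sequence,*
$$\mathcal L_T(\mathcal H(K))\le\mathcal L_T(\mathcal H(K'))+\sqrt{\frac{\ln n}2}\;\sum_{k=1}^T\Big(\frac1{\hat\beta_k}+\frac1{2\hat\beta'_k}\Big).$$

**Proof**
Let $A_k:=\min_j\sum_i\lambda_i^k\ell_{i,j}$. The vectors $\lambda^k$ sum to the all-one vector. Applying Corollary 3.1 to each of them gives
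$$\mathcal L_T(\mathcal H(K))\le\sum_kA_k+\sqrt{\frac{\ln n}2}\;\sum_k\frac1{\hat\beta_k}.$$

Now let $x_k$, $s_k$, $\alpha_k$, $\beta_k$ refer to $\mathcal H(K')$, and set $s_{T+1}:=0$ and $\alpha_{T+1}:=\beta_{T+1}:=0$. We have
$$(s_k-\ell_k,\ \beta_k)=(s_{k+1},\ \beta_{k+1}-\alpha_{k+1})+\Big(-\sum_i\lambda_i^k\ell_i,\ \sum_i\lambda_i^k\alpha_i\Big).$$
Since $\Phi$ is subadditive and $0\le d\le D$,
$$\Phi(s_k-\ell_k,\beta_k)\le\Phi(s_{k+1},\beta_{k+1})+D\alpha_{k+1}-A_k.$$
The inequality $e_k\ge0$ reads $\langle\ell_k,x_k\rangle\ge\Phi(s_k,\beta_k)-\Phi(s_k-\ell_k,\beta_k)$. Summing over $k$, we get
$$\mathcal L_T(\mathcal H(K'))\ge\sum_kA_k-D\sum_k\alpha_k.$$
It remains to note that $D\alpha_k=\sqrt{\ln(n)/8}\,/\hat\beta_k'$. ■

**Proof of Theorem 6.1**
We start with (c). Take the grid $\{0,v\}$ and $a:=(-1,\tilde\kappa(v))$. Then $G_{\tilde\kappa}(a)=0$ and $G_\kappa(a)=\tilde\kappa(v)-\kappa(v)>0$. Let $\zeta:=G_\kappa(a)/40$, and choose a width for which Lemma 4.2 applies to both curves. We place one episode as in the proof of Theorem 4.1, so that $B$ is of order $T$. We use the losses $\ell_k:=(1/2,(1-h_k)/2)$.

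By (9), both methods have $\beta_k=\mathcal O(\sqrt T)$. For each method, the weights $y_k$ of the second expert are therefore uniformly within $o(1)$ of a vector that is $\zeta B$-greedy for its own memory matrix. The total loss equals $T/2-\sum_kh_ky_k/2$. By Lemma 4.2,
$$\mathcal L_T(\mathcal H_{\tilde\kappa})-\mathcal L_T(\mathcal H_\kappa)\ge\frac{B\,G_\kappa(a)}4-o(T).$$

For (a), suppose first that $\mathcal H_\kappa$ dominates $\mathcal H_p$. As $\mathcal H_p$ has sublinear regret, so has $\mathcal H_\kappa$. By Theorem 4.1, the curve $\kappa$ is regenerative. Part (c) then shows that $\kappa(v)\le e^{-pv}$ for all $v$.

Conversely, suppose that these two conditions hold. Let $K=(I-P)^{-1}$ be the memory matrix of $\kappa$. By Lemma 2.1, the matrix with entries $(k/i)^pK_{k,i}$ is a Green matrix as well. The off-diagonal entries of its inverse are $-(k/i)^pP_{k,i}$. Hence
$$\sum_kk^pP_{k,i}\le i^p\qquad\text{for all }i.$$
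For $K'_{k,i}=(i/k)^p$, the vector $\lambda^k$ is a nonnegative multiple of $(1^p,\dots,k^p,0,\dots,0)$. It is therefore admissible for $K$. Lemma 6.1 and (9) give domination with the announced error term.

For (b), we take $K_{k,i}=(i/k)^p$, and we let $K'$ be the memory matrix of $\kappa$. The only nonzero entries of $P$ are $P_{i+1,i}=(i/(i+1))^p$. Thus a nonnegative vector $\lambda$ is admissible exactly when $i^{-p}\lambda_i$ is nonincreasing.

With $\chi(v):=-e^{pv}\kappa'(v)$, we have, for $i\le k<T$,
$$i^{-p}\lambda_i^k=\int_{\ln k}^{\ln(k+1)}e^{-pt}\,\chi(t-\ln i)\,dt.$$
This is nonnegative and nonincreasing in $i$. For $k=T$, the upper limit becomes $\infty$ and the term $i^{-p}\lim_{v\to\infty}\kappa(v)$ is added, with the same conclusion. We finish again with Lemma 6.1 and (9). ■

For the weights $(i/k)^p$, the sequence $W_k$ is nondecreasing and at least $k/(p+1)$. Lemma 3.1 gives $1/\hat\beta_k\le\sqrt{2(p+1)/k}$, and the error term of Lemma 6.1 becomes explicit.

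**Corollary 6.1** *Let $0\le p<q$. On every loss sequence,*
$$\mathcal L_T(\mathcal H_q)\le\mathcal L_T(\mathcal H_p)+3\sqrt{(q+1)\,T\ln n}.$$
*Moreover, there is $c>0$ such that, for all large $T$, some loss sequence with two experts gives $\mathcal L_T(\mathcal H_q)\le\mathcal L_T(\mathcal H_p)-cT$.* ■

This gives a precise form to the preference for recent information expressed in [2]. A single run with quadratic weights competes, up to $3\sqrt{3T\ln n}$, with the best exponent $p\in[0,2]$ chosen in hindsight.

## 7 Appendix

### 7.1 Proof of Lemma 2.1

(a) Let $P:=I-K^{-1}$. The identities $K=I+KP$ and $K=I+PK$ read, for $i<k$,
$$K_{k,i}=\sum_{i<j\le k}P_{j,i}\,K_{k,j}\qquad\text{and}\qquad K_{k,i}=\sum_{i\le j<k}P_{k,j}\,K_{j,i}.$$
For fixed $i$, the first identity is the recursion (1) on the grid $\{\tau_k-\tau_i:k\ge i\}$. Its solution is the $i$-th column of $P$. For fixed $k$, the second identity is (1) on the grid $\{\tau_k-\tau_i:i\le k\}$. Its solution is the $k$-th row of $P$, read backwards. The assertion follows from (2).

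(b) Fix a step $\Delta>0$ and let $u_m:=\kappa(m\Delta)$. By assumption, $u_m=\sum_{j=1}^mf_ju_{m-j}$ for all $m\ge1$, with $f_j\ge0$. For $0<z<1$, the series $U(z):=\sum_mu_mz^m$ is finite because $\kappa$ is bounded, and
$$U(z)=1+U(z)\sum_jf_jz^j.$$
It follows that $\sum_jf_j\le1$.

Hence $u_m$ is the probability that a renewal process has a renewal at time $m\Delta$, when its waiting times equal $j\Delta$ with probability $f_j$ and are infinite otherwise. Consider a grid contained in $\Delta\mathbb Z$. Conditioning on the first of the times $v_1,\dots,v_m$ at which a renewal occurs gives the recursion (1). Its solution consists of probabilities of disjoint events, so (2) holds. In particular, (2) holds for every rational grid.

For an arbitrary grid, we choose rational numbers $v_i'$ with
$$0<v_1'-v_1<\dots<v_m'-v_m,$$
and we let $v_m'-v_m$ tend to zero. With $v_0':=0$, each difference $v_i'-v_j'$ with $j<i$ tends to $v_i-v_j$ from the right. The solution of (1) is a polynomial in the values of $\kappa$ at these differences. By right-continuity, (2) passes to the limit.

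(c) The function $e^{pv}\kappa(v)$ is bounded by $1$, so it is a forgetting curve. For this curve, the solution of (1) is $e^{pv_i}f_i\ge0$. It is regenerative by (b). ■
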